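# Optimal Logarithmic Regret for Budgeted Bidding with Unknown Click Rates and Censored Prices on Almost All Regular Instances

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An advertiser bids in $T$ second-price auctions, under one or several budgets proportional to $T$, to maximize the number of clicks. Auctions are i.i.d., users fall into $K$ categories, prices have densities, and clicks are independent of prices within a category. The click rates and densities are unknown, and prices and clicks are seen only after a win. We study the regret against the best dynamic policy on *regular* instances, whose fluid relaxation is non-degenerate and has no optimal bid at an end of a price range. We give a policy with regret at most $(c+o(1))\ln T$ on every regular instance. The constant $c$ is an explicit sum of a Lai–Robbins term and two Cramér–Rao terms. Outside a negligible set of regular instances, every strongly consistent policy has $\limsup(\text{regret}/\ln T)\ge c$, even if it sees all prices. We also show that this exceptional set cannot be removed.

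**key words:** *budgeted multi-armed bandits, real-time bidding, asymptotically optimal policy, regret analysis*

## 1. Introduction

In the multi-armed bandit problem, a player learns the value of an action only by taking it. Lai and Robbins [1] found the exact cost of this learning: the regret grows like $\ln T$, with a coefficient given by Kullback–Leibler divergences. In budgeted bandits [2], each action also has a random cost. Watanabe, Komiyama, Nakamura and Kudo [3] found the exact coefficient for independent Bernoulli rewards and costs, and attained it with the policy KL-UCB-SC.

The main application in [3] is real-time bidding. Users belong to categories with unknown click rates, and the cost of an impression is the second price of an auction. To fit the bandit model, the advertiser of [3, Sect. 6.3] selects a category and then bids high enough to win. An actual advertiser also selects the *bid*, and must spread the budget over a limited number of auctions. We ask for the exact coefficient in this problem.

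The bid brings three difficulties.

- It is a continuous action. Identifying the right categories is not enough, because their bids must be estimated at the best possible rate.
- It censors both the price and the click.
- It must react to the remaining budget. Even a player who knows all the distributions falls short of the fluid relaxation by order $\ln T$, so the benchmark itself must be evaluated to this order.

Each difficulty affects the leading term. The change-of-measure argument of [1], [3] finds only a part of that term, and for the lognormal prices used in [3] this part is zero.

### 1.1 Contributions

All results concern the model of Sect. 3 and its regular instances (Definition 1).

- We determine the coefficient of $\ln T$ in the value of the best dynamic policy (Theorem 1).
- We propose the policy SALP, which uses no parametric model of the prices. Its regret is at most $(c+o(1))\ln T$ on every regular instance, where $c=c_{\rm out}+c_{\rm ctr}+c_{\rm pace}$ is explicit (Theorem 3).
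- We prove that no strongly consistent policy has $\limsup(\text{regret}/\ln T)<c$ outside a negligible set (Theorem 4). This holds even when the prices of lost auctions are revealed, so price censoring costs nothing to leading order.
- We show that at any single regular instance the best achievable coefficient is $c_{\rm out}<c$ (Theorem 5). An exceptional set is therefore unavoidable.

## 2. Related Work

Bandits with several budgets were introduced in [4]. Logarithmic bounds for finitely many actions are proved under non-degeneracy in [5], [6]. Exact coefficients are known for finitely many actions with one random cost [3], with side constraints [7], and in structured models [8].

Budgeted bidding with censored prices was studied in [9], [10]. With unknown click rates, one budget and bounded prices, the best bound that we know of is $\tilde O(\sqrt T)$ [11]. That bound needs no regularity. Adaptive pacing with observed values is analyzed in [12]. Without a budget, polylogarithmic bounds for learning one value are given in [13], [14]. Recent work on unknown values in contextual auctions proves polynomial bounds [15], [16].

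When rewards and costs are seen before each decision, online knapsack and linear programs have logarithmic or nearly logarithmic regret under regularity conditions [17]–[19]. Degenerate cases are studied in [20]. An exact logarithmic term is known for a related selection problem with known distributions [21]. We know of no earlier exact coefficient for learning to bid under a budget.

We use several existing ideas. The pattern of guessing, verifying and falling back follows [22]. The learning stage is a multivariate form of the adaptive design of Lai and Robbins [23], and the pacing stage is a linear correction like that of Jasin [24]. The lower bounds use martingale duality in the spirit of [25], the van Trees inequality [26] as in dynamic pricing [27], and Le Cam's principle that superefficiency is confined to null sets [28].

## 3. Problem Settings

There are $K$ categories and $d$ budgets. The player knows $T$, the initial budget vector $\beta T$ with $\beta\in(0,\infty)^d$, and nonzero vectors $e_i\in[0,\infty)^d$. Paying a price $P$ in category $i$ withdraws $Pe_i$ from the budgets. A single budget is the case $d=1$, $e_i=1$.

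The category $I(t)$, price $P(t)$ and click $X(t)$ form an i.i.d. sequence, with
$$\Pr\{I=i,\ P\in dx\}=f_i(x)\,dx .$$
Each $f_i$ is continuous and positive on an interval $(a_i,a_i')$, where $0\le a_i<a_i'\le\infty$, and is zero elsewhere. Given $I=i$, the click is Bernoulli with mean $\mu_i\in(0,1)$ and is independent of $P$. The *instance* $(\mu,f)$ is unknown.

**Algorithm 1** Budgeted Bidding

```
B(1) ← βT
for t = 1, ..., T do
    Choose bids b_1(t), ..., b_K(t) ≥ 0 with b_i(t) e_i ≤ B(t).
    The category i = I(t) is revealed.
    if P(t) ≤ b_i(t) then
        Observe P(t), receive X(t), and set Z(t) ← P(t) e_i.
    else
        Z(t) ← 0
    end if
    B(t+1) ← B(t) − Z(t)
end for
```

Let $G^\pi(T)$ be the expected number of clicks received by a policy $\pi$. Its *regret* is
$$R^\pi(T)=\sup_{\pi'}G^{\pi'}(T)-G^\pi(T),$$
where $\pi'$ may depend on the instance.

The winning probability, mean cost and dual function are
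$$W_i(b)=\int_0^b f_i,\qquad S(b)=\sum_i e_i\int_0^{b_i}xf_i(x)\,dx,$$
$$\Psi(\lambda')=\lambda'\cdot\beta+\sum_i\int_0^\infty\big(\mu_i-(\lambda'\cdot e_i)x\big)_+f_i(x)\,dx\qquad(\lambda'\ge0).$$

**Definition 1** (Regular instance). *An instance is regular if there is $\lambda\in[0,\infty)^d$ such that $p_i:=\lambda\cdot e_i>0$ for all $i$ and the bids $b_i^*=\mu_i/p_i$ satisfy the following.*

1. *Each budget $j$ is either binding ($\lambda_j>0$ and $S_j(b^*)=\beta_j$) or slack ($\lambda_j=0$ and $S_j(b^*)<\beta_j$).*
2. *$b_i^*\notin\{a_i,a_i'\}$ for all $i$.*
3. *Let a bar denote restriction to the binding budgets, and put $f_i^*=f_i(b_i^*)$ and $g_i=b_i^*f_i^*$. The matrix*
$$H=\sum_i\frac{g_ib_i^*}{p_i}\,\bar e_i\bar e_i^\top$$
*is positive definite.*

A category is *active* if $b_i^*>a_i$ and *priced out* otherwise. Let $\mathcal A$ be the set of active categories, and let $W_i^*=W_i(b_i^*)$.

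Define the loss of a bid vector by
$$\ell(b)=\sum_i\ell_i(b_i),\qquad \ell_i(b)=\int_{b_i^*}^{b}(p_ix-\mu_i)f_i(x)\,dx\ \ge0 .$$
The expected click in a round with bids $b$ is $\Psi(\lambda)-\ell(b)+\lambda\cdot(S(b)-\beta)$. Summing over rounds gives
$$G^\pi(T)=T\Psi(\lambda)-\Lambda^\pi,\qquad \Lambda^\pi:=\sum_{t=1}^T\mathbb E[\ell(b(t))]+\lambda\cdot\mathbb E[B(T+1)].\tag{1}$$

Let $Z^*=Pe_I\,\mathbb I\{P\le b_I^*\}$, let $\Omega$ be the covariance matrix of $\bar Z^*$, and put
$$c_{\rm pace}=\tfrac12\operatorname{tr}(H^{-1}\Omega)>0 .$$
The next theorem, proved in Sect. 5.3, converts bounds on $\Lambda^\pi$ into regret bounds.

**Theorem 1.** *On every regular instance, $\sup_\pi G^\pi(T)=T\Psi(\lambda)-(c_{\rm pace}+o(1))\ln T$. Hence*
$$R^\pi(T)=\Lambda^\pi-(c_{\rm pace}+o(1))\ln T .$$

## 4. Policy SALP

The policy has four stages: Survey, Audit, Learn and Pace. The first two produce rough estimates, called the *pilot*, which the last two refine. Put
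$$L=\ln T,\quad M=\ln L,\quad \kappa=1/M,\quad \delta=L^{-0.4},$$
$$n_0=\lceil L^{0.9}\rceil,\quad n_1=\lceil L^{1.3}\rceil,\quad n_2=\lceil L^2\rceil .$$
Let $d_{\rm KL}(p,q)$ be the Bernoulli divergence, with $d_{\rm KL}(p,q)=\infty$ for $q\ge1$.

**Algorithm 2** SALP

```
Run a survey of length n_0, and audit it.
if the audit fails then replace the survey by a new one of length n_2.
Run Learn until round ⌈T/2⌉.
Run Pace in the last ⌊T/2⌋ rounds.
```

**Survey of length $n$.** Bid $M$ in every category for $n$ rounds. For $x\le M$, let $\tilde W_i(x)$ be the fraction of these rounds with $I=i$ and $P\le x$. Let $\tilde\mu_i$ be the click rate among the wins in category $i$, or $1/2$ if there are none. For $y\in[0,M]^K$ define
$$\tilde\Psi^y(\lambda')=\lambda'\cdot\beta+\sum_i\int_{[0,y_i]}\big(\tilde\mu_i-(\lambda'\cdot e_i)x\big)_+\,d\tilde W_i(x).\tag{2}$$
Let $\tilde\lambda\ge0$ minimize (2) for $y=(M,\dots,M)$, and put $\tilde p_i=\tilde\lambda\cdot e_i$ and $\tilde b_i=\tilde\mu_i/\tilde p_i$. The survey is *void* if $\tilde p_i=0$ or $\tilde b_i+\delta>M$ for some $i$. Otherwise put
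$$\tilde{\mathcal A}=\{i:\tilde W_i(\tilde b_i)\ge\kappa\},\qquad \tilde{\mathcal J}=\{j:\tilde\lambda_j\ge\kappa\},\qquad \tilde g_i=\tilde b_i\,\frac{\tilde W_i(\tilde b_i)-\tilde W_i(\tilde b_i-\kappa)}{\kappa}.$$
The pilot consists of these quantities from the last survey run.

**Audit.** For $i\in\tilde{\mathcal A}$, put $y_i=\tilde b_i+\delta$ and $m_i=\lceil L^{1.25}\rceil$. For $i\notin\tilde{\mathcal A}$, let $\tilde a_i$ be the lowest price seen in category $i$, and put
$$m_i=\max\Big\{n_0,\Big\lceil\frac{L}{d_{\rm KL}(\tilde\mu_i+2\delta,\ \tilde p_i\tilde a_i)}\Big\rceil\Big\},\qquad y_i=\min\Big\{x\le M:\tilde W_i(x)\ge\frac{m_i}{n_1}+2\delta\Big\}.$$
The audit fails at once if the survey is void. It also fails at once unless, for every $i\notin\tilde{\mathcal A}$, these quantities exist, $\tilde p_i\tilde a_i>\tilde\mu_i+2\delta$ and $m_i\le L^{1.1}$.

Otherwise bid $y$ for $n_1$ rounds, and let $\hat W_i$ be the new empirical winning curves. The audit passes if, for every $i$:

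- $|\hat W_i-\tilde W_i|\le2\delta$ on $[0,y_i]$;
- category $i$ is won at least $m_i$ times, and the click rate of its first $m_i$ wins is within $2\delta$ of $\tilde\mu_i$.

In the last two stages, categories outside $\tilde{\mathcal A}$ get the bid zero. Sums over $i$ run over $\tilde{\mathcal A}$, and a bar denotes restriction to $\tilde{\mathcal J}$.

**Learn.** Number the rounds of this stage from one, and start with the bids $\tilde b_i$. After $s$ rounds, let $\hat\mu_i$ be the click rate among this stage's wins in category $i$, or $\tilde\mu_i$ if there are none. Put
$$Q_s=\bar\beta+\frac1s\sum_{r=1}^s\Big(\sum_i\tilde g_ib_i(r)\bar e_i-\bar Z(r)\Big).$$
Let $\hat\lambda$ minimize the convex function
$$\lambda'\cdot Q_s-\sum_i\tilde g_i\hat\mu_i\ln(\lambda'\cdot\bar e_i)\tag{3}$$
over $\tilde\lambda_j/2\le\lambda'_j\le2\tilde\lambda_j$, $j\in\tilde{\mathcal J}$. The next bid $b_i(s+1)$ is the projection of $\hat\mu_i/(\hat\lambda\cdot\bar e_i)$ onto $[\tilde b_i-\kappa,\tilde b_i+\kappa]$. This rule uses only realized clicks and costs.

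**Pace.** Let $\hat b$ be the last bid vector of Learn, and let $\tilde H=\sum_i(\tilde g_i\tilde b_i/\tilde p_i)\bar e_i\bar e_i^\top$. When $m$ rounds and the budget $B$ remain, put $u_m=\bar B/m-\bar\beta$ and bid
$$b_i=\hat b_i+(\tilde b_i/\tilde p_i)\,\bar e_i^\top\tilde H^{-1}u_m .$$
As soon as $m<1/\kappa$ or $|u_m|>\kappa$, bid zero for the rest of the game.

There is also a *safety rule*. The policy bids zero for the rest of the game if the second survey is void, an instruction of Learn or Pace is undefined, or a prescribed bid is infeasible.

## 5. Analytical Results

For an active category, define
$$\eta_i=\frac{b_i^*f_i^*}{W_i^*},\qquad w_i=\frac{g_ib_i^*}{p_i}\,\bar e_i^\top H^{-1}\bar e_i .$$
Here $\eta_i$ is the elasticity of the winning probability in the bid. The $w_i$ lie in $[0,1]$ and sum to the number of binding budgets. Our constant is
$$c=\underbrace{\sum_{i\notin\mathcal A}\frac{p_ia_i-\mu_i}{d_{\rm KL}(\mu_i,p_ia_i)}}_{c_{\rm out}}+\underbrace{\frac12\sum_{i\in\mathcal A}(1-w_i)(1-\mu_i)\eta_i}_{c_{\rm ctr}}+\underbrace{\frac12\operatorname{tr}(H^{-1}\Omega)}_{c_{\rm pace}} .\tag{4}$$

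The first term pays for checking that a category is not worth buying even at its lowest price. The second pays for estimating the click rates of the active categories. The third pays for estimating how fast given bids spend the budgets. This last cost equals the loss that an informed player suffers from random spending (Theorem 1), so a learner incurs $c_{\rm pace}$ twice in $\Lambda^\pi$.

Below, $C$ and $c_0$ denote positive constants that may depend on the instance and may change from line to line. Each $o(1)$ is bounded by a deterministic sequence that tends to zero as $T\to\infty$.

### 5.1 Upper Bound on the Loss

Given a sequence $\epsilon_T\to0$, call a pilot *good* if:

- $\tilde{\mathcal A}=\mathcal A$, and $\tilde{\mathcal J}$ is the set of binding budgets;
- $|\tilde\lambda-\lambda|\le\epsilon_T$;
- $|\tilde b_i-b_i^*|\le\kappa$ and $|\tilde g_i-g_i|\le\epsilon_T$ for $i\in\mathcal A$.

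**Lemma 1.** *On a regular instance there is $\epsilon_T\to0$ such that the pilot is good with probability $1-O(1/T)$. The expected sum of $\ell(b(t))$ over the surveys and the audit is at most $(c_{\rm out}+o(1))L$.*

*Proof.* See Appendix B. □

The next two lemmas concern the *ideal run*, in which the safety rule is ignored. They hold on a regular instance, conditionally on a good pilot and uniformly over such pilots. Norms of bid vectors use the active coordinates only.

**Lemma 2.** *The expected sum of $\ell(b(t))$ over Learn is at most $(c_{\rm ctr}+c_{\rm pace}+o(1))L$. At the end of this stage,*
$$\max_{i\in\mathcal A}|\hat b_i-b_i^*|\le2\kappa,\qquad\|\hat b-b^*\|_4+\|u_{\lfloor T/2\rfloor}\|_4=O(T^{-1/2}).\tag{5}$$

*Proof.* See Appendix C. □

**Lemma 3.** *If (5) holds, then the expected sum of $\ell(b(t))$ over Pace, plus $\lambda\cdot\mathbb E[B(T+1)]$, is at most $(c_{\rm pace}+o(1))L$.*

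*Proof.* See Appendix D. □

**Theorem 2.** *On every regular instance, SALP has $\Lambda^\pi\le(c+c_{\rm pace}+o(1))\ln T$.*

*Proof.* The surveys and the audit spend $O(ML^2)$, so their bids are feasible for large $T$. By (1) applied to the remaining rounds, the expected loss after any pilot is $O(T)$. Pilots that are not good therefore contribute $O(1)$.

After a good pilot, the ideal bids are nonnegative and bounded by a constant. We check that they are feasible with probability $1-O(e^{-c_0T})$.

- A slack budget $j$ has mean cost at most $S_j(b^*)+o(1)<\beta_j$ per round. Azuma's inequality leaves a linear reserve.
- A binding budget $j$ has mean cost $\beta_j+o(1)$ per round during Learn, which ends at $\lceil T/2\rceil$. Again there is a linear reserve.
- While Pace is bidding, a binding budget $j$ is at least $(\beta_j-\kappa)/\kappa\to\infty$.

Identity (1) also holds for the ideal run, and the expected clicks of the two runs differ by $O(Te^{-c_0T})$. Adding Lemmas 1–3 completes the proof. □

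### 5.2 Lower Bound on the Loss

In this subsection, a policy may be randomized and may see every price after bidding.

**Definition 2** (Strong consistency). *A policy is strongly consistent if $R^\pi(T)=o(T^a)$ for every $a>0$ on every regular instance.*

Let $\phi_1,\phi_2,\dots$ enumerate the functions $(i,x)\mapsto\mathbb I\{i=j\}e^{-nx}$, for $j\le K$ and integers $n\ge0$. By the Stone–Weierstrass theorem, their span is dense in $L^2$ of every law of $(I,P)$.

**Definition 3** (Negligible set). *Given a price law $f$, draw $\mu$ uniformly from $(0,1)^K$ and $\theta_1,\theta_2,\dots$ uniformly from $(-1,1)$, all independently. Form the instance with click rates $\mu$ and price law proportional to*
$$f_i(x)\exp\Big(\sum_l2^{-l}\theta_l\phi_l(i,x)\Big).$$
*A set of instances is negligible if it has probability zero for every choice of $f$.*

Write $\Lambda^\pi=\Lambda_{\rm out}+\Lambda_{\rm act}+\Lambda_{\rm end}$. The first two terms are the losses of the priced-out and the active categories in the first $\lceil T/2\rceil$ rounds. The third contains all later losses and the leftover term in (1). All three are nonnegative.

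**Lemma 4.** *On a regular instance, $\Lambda_{\rm end}\ge(c_{\rm pace}-o(1))L$ uniformly over all policies, including those that know the instance.*

*Proof.* See Appendix E. □

**Lemma 5.** *On a regular instance, every strongly consistent policy has $\Lambda_{\rm out}\ge(c_{\rm out}-o(1))L$.*

*Proof.* See Appendix F. □

**Lemma 6.** *Fix any policy.*

1. *For each price law, the $\mu$ that give a regular instance with $\limsup\Lambda_{\rm act}/L<c_{\rm ctr}$ form a Lebesgue null set.*
2. *The regular instances with $\limsup\Lambda_{\rm act}/L<c_{\rm ctr}+c_{\rm pace}$ form a negligible set.*

*Proof.* See Appendix G. □

### 5.3 Regret Bounds

*Proof of Theorem 1.* Lemma 4 gives $\inf_\pi\Lambda^\pi\ge(c_{\rm pace}-o(1))L$. Conversely, an informed player can bid $b^*$ for $\lceil T/2\rceil$ rounds and then run Pace with the true values as the pilot. The first part has zero loss and yields (5). Lemma 3 and the feasibility argument of Theorem 2 give $\Lambda^\pi\le(c_{\rm pace}+o(1))L$. □

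**Theorem 3.** *On every regular instance, the regret of SALP is at most $(c+o(1))\ln T$.*

*Proof.* Combine Theorems 1 and 2. □

**Theorem 4.** *Let $\pi$ be strongly consistent. The following hold even if $\pi$ sees the prices of lost auctions.*

1. *On every regular instance, $\liminf R^\pi(T)/\ln T\ge c_{\rm out}$.*
2. *For every price law and almost every $\mu$ that makes the instance regular, $\limsup R^\pi(T)/\ln T\ge c_{\rm out}+c_{\rm ctr}$.*
3. *On all regular instances outside a negligible set, $\limsup R^\pi(T)/\ln T\ge c$.*

*Proof.* Theorem 1 and Lemmas 4 and 5 give $R^\pi(T)\ge\Lambda_{\rm act}+(c_{\rm out}-o(1))L$. Now use $\Lambda_{\rm act}\ge0$ and Lemma 6. □

**Corollary 1.** *SALP is strongly consistent, and $\limsup R^{\rm SALP}(T)/\ln T=c$ on all regular instances outside a negligible set. No strongly consistent policy has a smaller upper limit on a non-negligible set of regular instances.*

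The last result is an analogue of Hodges' superefficient estimator.

**Theorem 5.** *For each regular instance there is a policy whose regret is $(c_{\rm out}+o(1))\ln T$ on that instance and at most $(c+o(1))\ln T$ on every regular instance.*

*Proof.* See Appendix H. □

### 5.4 Comparison with Other Bounds

**Remark 1.** The counterpart of the coefficient of KL-UCB-SC is $c_{\rm out}$. In [3] the denominator combines a reward divergence and a cost divergence. Here the cost divergence disappears, and the mean cost is replaced by the lowest price $a_i$. Low bids buy click samples near the price $a_i$, and losing with such bids shows at no cost that cheaper impressions are rare.

**Remark 2.** Theorems 4 and 5 show that $c_{\rm out}$ is the best lower bound valid at each individual regular instance. Bounds of this kind are attained on all instances by a single policy in [1], [3], [8]. Here $c>c_{\rm out}$, so a strongly consistent policy can attain $c_{\rm out}$ only on a negligible set.

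## 6. Examples

We evaluate (4) for a single budget with $e_i=1$. We report no simulations.

**Unbounded prices.** Suppose that $a_i'=\infty$ for all $i$ and $\beta<\mathbb E[P]$. Then $S(\mu/\lambda)=\beta$ has a unique solution, and regularity fails only if $b_i^*=a_i$ for some $i$. In that case category $i$ spends nothing, so the other click rates determine $\lambda$ and hence $\mu_i$. Thus almost every $\mu$ gives a regular instance.

**Lognormal prices.** Let the log-price in category $i$ be normal with mean $\nu_i$ and variance $\sigma_i^2$, as in [3]. Every instance with $\beta<\mathbb E[P]$ is regular and has $c_{\rm out}=0$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
$$\eta_i=\frac{\varphi(z_i)}{\sigma_i\Phi(z_i)},\qquad z_i=\frac{\ln b_i^*-\nu_i}{\sigma_i}.$$
Theorem 3 and parts 1 and 2 of Theorem 4 apply. Part 3 concerns the nonparametric class and makes no claim about this parametric family.

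**Uniform prices.** Take three equally likely categories with $\mu=(0.4,0.2,0.3)$. Let their prices be uniform on $(0,1)$, $(0,1)$ and $(1,2)$, and let $\beta=2/15$. Then $\lambda=1/2$, $b^*=(0.8,0.4,0.6)$ and $H=8/15$. The third category is priced out, and
$$c_{\rm out}=\frac{0.2}{d_{\rm KL}(0.3,0.5)}\approx2.43,\qquad c_{\rm ctr}=0.38,\qquad c_{\rm pace}=\frac{13}{300}.$$

## 7. Conclusion and Future Work

We determined the optimal logarithmic regret of budgeted second-price bidding on almost all regular instances, with unknown click rates, unknown price densities and any number of budgets.

The results are asymptotic. The $o(1)$ terms depend on the instance and may decay slowly, and SALP was designed for analysis. We have not treated atoms in the price law, such as those caused by reserve prices, or clicks that depend on the price. These cases and finite-time bounds are left for future work.

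## Appendix A: Important Inequalities

**Fact 1** ([29]). *The mean $\hat\mu$ of $n$ independent Bernoulli($\mu$) variables satisfies $\Pr\{|\hat\mu-\mu|>x\}\le2e^{-2nx^2}$. For $x<\mu$, it satisfies $\Pr\{\hat\mu\le x\}\le e^{-nd_{\rm KL}(x,\mu)}$.*

**Fact 2** ([30]). *An empirical distribution function of $n$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$.* This applies to $W_i$ by giving the price $\infty$ to rounds with $I\ne i$.

**Fact 3** (Burkholder and Doob). *A martingale $Y$ with $Y_0=0$ and increments bounded by constants $k_r$ satisfies $\|\max_{r\le s}|Y_r|\|_4\le C(\sum_{r\le s}k_r^2)^{1/2}$.*

**Fact 4** ([31]). *Let two instances differ only in that $\mu_i$ is replaced by $\mu_i'$. Let $N_i$ count the wins in category $i$ in the first $n$ rounds. For any event $F$ determined by these rounds,*
$$\mathbb E[N_i]\,d_{\rm KL}(\mu_i,\mu_i')\ge\Pr\{F\}\ln\frac1{\Pr'\{F\}}-\ln2 .$$

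We also need two properties of regular instances.

**Proposition 1.** *For all $\lambda'\ge0$, $\Psi(\lambda')-\Psi(\lambda)\ge c_0\min\{|\lambda'-\lambda|^2,1\}$. The same holds for any convex function that equals $\Psi$ on a fixed neighborhood of $\lambda$.*

*Proof.* Near $\lambda$ we have $\nabla\Psi(\lambda')=\beta-S(b')$ with $b_i'=\mu_i/(\lambda'\cdot e_i)$, so $\Psi$ is $C^2$ there. At $\lambda$, the gradient vanishes in the binding coordinates and is positive in the slack ones. The binding block of the Hessian is $H$. Slack coordinates can only increase, so Taylor's formula gives quadratic growth near $\lambda$. Convexity along rays gives the rest. □

For $z=(z_0,(z_i)_{i\in\mathcal A})$, with $z_0$ indexed by the binding budgets, define
$$(\mathcal Lz)_i=\frac{z_i-b_i^*\,\bar e_i^\top H^{-1}(V-z_0)}{p_i},\qquad V=\sum_{k\in\mathcal A}\frac{g_kz_k}{p_k}\bar e_k .$$
This is the first-order change in $b_i=\mu_i/(\lambda\cdot e_i)$ when each $\mu_k$ changes by $z_k$ and $\bar\lambda$ adjusts so that $\sum_kg_kb_k\bar e_k$ changes by $z_0$. Indeed, the change $\dot\lambda$ in $\bar\lambda$ must satisfy $V-H\dot\lambda=z_0$.

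**Proposition 2.** *Let the blocks of $z$ be centered and uncorrelated, with $\operatorname{Cov}(z_0)=\Omega$ and $\operatorname{Var}(z_i)=\mu_i(1-\mu_i)/W_i^*$. Then*
$$\frac12\sum_{i\in\mathcal A}p_if_i^*\,\mathbb E[(\mathcal Lz)_i^2]=c_{\rm ctr}+c_{\rm pace}.$$
*If instead $z_0=0$, the sum equals $c_{\rm ctr}$.*

*Proof.* Expanding the square gives
$$\sum_ip_if_i^*(\mathcal Lz)_i^2=\sum_i\frac{f_i^*}{p_i}z_i^2-V^\top H^{-1}V+z_0^\top H^{-1}z_0 .$$
The first two terms have expectation $\sum_i(1-w_i)(f_i^*/p_i)\operatorname{Var}(z_i)=2c_{\rm ctr}$. The last has expectation $\operatorname{tr}(H^{-1}\Omega)$. □

## Appendix B: Proof of Lemma 1

Define $\Psi^y$ as in (2) with the true $\mu$ and $W$. Then $\Psi^y\le\Psi$. The integrands in (2) are nonincreasing, take values in $[0,1]$, and are 1-Lipschitz in the click rate. Therefore
$$\sup_{\lambda'\ge0}|\tilde\Psi^y-\Psi^y|\le\sum_i\Big(\sup_{x\le y_i}|\tilde W_i(x)-W_i(x)|+|\tilde\mu_i-\mu_i|\,W_i(y_i)\Big).\tag{A·1}$$
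Prices have densities, so the jumps of $\tilde W_i$ in a survey of length $n$ are almost surely $1/n$.

**Step 1: accurate surveys.** Call a survey *accurate* if $|\tilde W_i-W_i|\le\delta$ on $[0,M]$ and $|\tilde\mu_i-\mu_i|\le\delta$ for all $i$. When the first condition holds, each category has at least $c_0n$ wins. By Facts 1 and 2, a survey is inaccurate with probability at most $Ce^{-c_0n\delta^2}$. This is $O(e^{-c_0L^{0.1}})$ for $n=n_0$ and $O(1/T)$ for $n=n_2$.

For $y=(M,\dots,M)$ and large $T$, the convex function $\Psi^y$ equals $\Psi$ on a fixed neighborhood of $\lambda$. For an accurate survey, (A·1) and Proposition 1 thus give
$$|\tilde\lambda-\lambda|+\max_i|\tilde b_i-b_i^*|\le C\sqrt\delta .\tag{A·2}$$
Since $\sqrt\delta/\kappa\to0$, the sets $\tilde{\mathcal A}$ and $\tilde{\mathcal J}$ are correct. Continuity of $f_i$ at $b_i^*$ gives $\tilde g_i=g_i+o(1)$. An accurate survey therefore yields a good pilot.

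**Step 2: a passed audit certifies the pilot.** Condition on a first survey whose audit is played, and put $\delta'=L^{-0.1}$. Draw the clicks of successive audit wins in category $i$ from an infinite i.i.d. list. Let $\check\mu_i$ be the mean of its first $m_i$ entries. By Facts 1 and 2, the following hold with probability $1-O(1/T)$:

- $|\hat W_i-W_i|\le\delta'$ on $[0,y_i]$ for all $i$, since $n_1\delta'^2\ge L^{1.1}$;
- $|\check\mu_i-\mu_i|\le\delta'$ for $i\in\tilde{\mathcal A}$, since $m_i\delta'^2\ge L^{1.05}$;
- $\check\mu_i>\tilde\mu_i+2\delta$ for each $i\notin\tilde{\mathcal A}$ with $\mu_i>\tilde p_i\tilde a_i$, since then $m_id_{\rm KL}(\tilde\mu_i+2\delta,\mu_i)\ge L$.

Suppose that these hold and the audit passes. Then $|\tilde W_i-W_i|\le2\delta'$ on $[0,y_i]$, and
$$|\tilde\mu_i-\mu_i|\le2\delta'\quad(i\in\tilde{\mathcal A}),\qquad\quad \mu_i\le\tilde p_iy_i,\ \ W_i(y_i)\le3\delta'\quad(i\notin\tilde{\mathcal A}).\tag{A·3}$$
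For the second part we used $y_i\ge\tilde a_i$ and $m_i\le L^{1.1}$.

The right side of (A·1) is now $O(\delta')$, and
$$\Psi(\tilde\lambda)-\Psi^y(\tilde\lambda)\le\sum_i(\mu_i-\tilde p_iy_i)_+=O(\delta').$$
We have $\tilde b_i<y_i$ for all $i$. Hence $\tilde\Psi^y$ agrees near $\tilde\lambda$ with the function minimized in the survey, and by convexity $\tilde\lambda$ also minimizes $\tilde\Psi^y$. It follows that
$$\Psi(\tilde\lambda)\le\tilde\Psi^y(\tilde\lambda)+O(\delta')\le\tilde\Psi^y(\lambda)+O(\delta')\le\Psi(\lambda)+O(\delta').$$
Proposition 1 gives $|\tilde\lambda-\lambda|=O(\sqrt{\delta'})=o(\kappa)$, so $\tilde{\mathcal J}$ is correct.

For $i\in\tilde{\mathcal A}$, we get $|\tilde b_i-b_i^*|=o(\kappa)$ and $W_i(\tilde b_i)\ge\kappa-2\delta'>0$. So $i$ is active, and $\tilde g_i=g_i+o(1)$. For $i\notin\tilde{\mathcal A}$, (A·3) gives $y_i\ge b_i^*-o(1)$ and $W_i(y_i)=o(1)$, so $i$ is priced out. The pilot is good. Together with Step 1 for the second survey, this proves the first claim.

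**Step 3: the loss.** Each round of these stages loses $O(M)$, so the first survey loses $o(L)$. Suppose that it is accurate. By (A·2), the active categories lose $O(n_1\delta)=o(L)$ in the audit.

For a priced-out category, $\tilde W_i(x)>0$ whenever $W_i(x)>\delta$, so $\tilde a_i=a_i+o(1)$. Hence the audit is played, and
$$m_i=\Big(\frac1{d_{\rm KL}(\mu_i,p_ia_i)}+o(1)\Big)L,\qquad W_i(y_i)\le\frac{m_i}{n_1}+4\delta,\qquad y_i=a_i+o(1).$$
Its loss in the audit is at most $(p_iy_i-\mu_i)(m_i+4\delta n_1)$. These bounds sum to $(c_{\rm out}+o(1))L$.

After an accurate survey, the audit passes whenever $|\hat W_i-W_i|\le\delta$ on $[0,y_i]$ and $|\check\mu_i-\mu_i|\le\delta$ for all $i$. In particular, the number of wins is then at least $n_1(\tilde W_i(y_i)-2\delta)\ge m_i$. Since $m_i\ge n_0$, an inaccurate first survey or a failed audit has probability $O(e^{-c_0L^{0.1}})$. These events add $O(ML^2e^{-c_0L^{0.1}})=o(1)$ to the expected loss. □

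## Appendix C: Proof of Lemma 2

Let $\xi(r)=\bar Z(r)-\bar S(b(r))$. For active bids within $O(\kappa)$ of $b^*$,
$$\bar S(b)-\bar\beta=\sum_{i\in\mathcal A}\tilde g_i(b_i-b_i^*)\bar e_i+o(1)|b-b^*|,\tag{A·4}$$
$$\ell(b)\le\sum_{i\in\mathcal A}\big(\tfrac12p_if_i^*+o(1)\big)(b_i-b_i^*)^2.\tag{A·5}$$
For such bids, the conditional covariance of $\xi(r)$ is $\Omega+o(1)$, and $W_i(b_i)=W_i^*+o(1)$.

**Step 1: linearization.** Put $Q^*=\sum_i\tilde g_ib_i^*\bar e_i$ and $z(s)=(Q_s-Q^*,(\hat\mu_i-\mu_i)_{i\in\mathcal A})$. The first-order condition for (3) is
$$\sum_i\tilde g_i\,\frac{\hat\mu_i}{\lambda'\cdot\bar e_i}\,\bar e_i=Q_s .$$
At $z=0$ it is solved by $\lambda'=\bar\lambda$, which is interior to the box, and the Hessian there is $H+o(1)$.

By the implicit function theorem, the unprojected bids are a smooth function of $(z,\tilde g)$ on a fixed neighborhood of $(0,g)$. They equal $b^*$ at $z=0$, with derivative $\mathcal L+o(1)$. Projection does not increase the distance to $b_i^*$, and it keeps that distance at most $2\kappa$. So for every value of $z=z(s)$,
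$$|b_i(s+1)-b_i^*|\le\min\big\{C|z|,\ |(\mathcal Lz)_i|+o(1)|z|+C|z|^2\big\}.\tag{A·6}$$

**Step 2: fourth moments.** Let $N_i$ count the wins in category $i$ in the first $s$ rounds, and let $Y_i$ be the sum of $X-\mu_i$ over these wins. Then
$$z_i=\frac{Y_i}{sW_i^*}+z_i\Big(1-\frac{N_i}{sW_i^*}\Big),\qquad N_i=s(W_i^*+o(1))+Y_i',\tag{A·7}$$
where $Y_i$ and $Y_i'$ are martingales with bounded increments. Since $|z_i|\le1$, this gives $|z_i|\le C(|Y_i|+|Y_i'|)/s$. Fact 3 then gives $\|z_i\|_4\le C/\sqrt s$.

By (A·4),
$$z_0=-\frac1s\sum_{r\le s}\xi(r)+\frac{o(1)}s\sum_{r\le s}|b(r)-b^*| .\tag{A·8}$$
Let $D=\max_r\sqrt r\,\|b(r)-b^*\|_4$, which is finite. Then $\|z_0\|_4\le(C+o(1)D)/\sqrt s$, and (A·6) gives $D\le C+o(1)D$. Hence $D=O(1)$ and $\|z(s)\|_4\le C/\sqrt s$.

The stage has at least $T/3$ rounds, so $\|\hat b-b^*\|_4=O(T^{-1/2})$. In $L^4$, the binding costs up to round $\lceil T/2\rceil$ differ from $\bar\beta\lceil T/2\rceil$ by at most
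$$O(ML^2)+C\sum_r\|b(r)-b^*\|_4+\Big\|\sum_r\xi(r)\Big\|_4=O(\sqrt T).$$
This proves (5).

**Step 3: the constant.** Let $z^\circ(s)$ consist of the first terms on the right of (A·8) and (A·7). Step 2 and the Cauchy–Schwarz inequality give
$$\|z(s)-z^\circ(s)\|_2\le\frac{o(1)+Cs^{-1/2}}{\sqrt s}.$$
The blocks of $z^\circ$ are uncorrelated, because $\mathbb E[X-\mu_I\mid I,P]=0$ and only one category occurs in each round. The covariance of $\sqrt s\,z^\circ(s)$ is therefore that of Proposition 2 up to $o(1)$. By (A·5) and (A·6),
$$\mathbb E[\ell(b(s+1))]\le\frac{c_{\rm ctr}+c_{\rm pace}+o(1)+Cs^{-1/2}}s .$$
Summing over $s\le T$ completes the proof. □

## Appendix D: Proof of Lemma 3

Index the rounds by the number $m$ of rounds left, starting from $n=\lfloor T/2\rfloor$. Let $\sigma$ be the value of $m$ at which Pace stops, and put $u_m=u_\sigma$ for $m<\sigma$.

For $m>\sigma$, write the cost of the round as $\bar Z=\bar\beta+u_m+\rho_m+\xi_m$, where $\xi_m=\bar Z-\bar S(b)$. By (A·4) and the definition of $\tilde H$,
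$$|\rho_m|\le o(1)|u_m|+C|\hat b-b^*| .$$
The budget equation is $u_{m-1}=u_m+(u_m+\bar\beta-\bar Z)/(m-1)$. Hence, for $m\ge1$,
$$u_m=u_n-\sum_{j=m+1}^n\mathbb I\{j>\sigma\}\frac{\rho_j+\xi_j}{j-1}.\tag{A·9}$$

Let $U_m=\max_{j\ge m}|u_j|$ and $r_m=(1+\ln(n/m))/\sqrt T$. Note that $r_m\le C/\sqrt m$ and $\sum_mr_m^2=O(1)$. By (5) and Fact 3,
$$\|U_m\|_4\le Cr_m+\frac C{\sqrt m}+o(1)\sum_{j>m}\frac{\|U_j\|_4}{j-1}.$$
So $D=\max_m\sqrt m\,\|U_m\|_4$ satisfies $D\le C+o(1)D$, and $D=O(1)$.

**Loss after stopping.** At the stop, the binding budgets are $O(\sigma)$. This follows from $|u_{\sigma+1}|\le\kappa$ if $\sigma<n$, and is trivial if $\sigma=n$. The remaining loss and the leftover term are therefore at most $C\sigma$. Moreover,
$$\mathbb E[\sigma]\le\frac1\kappa+\sum_m\Pr\{U_m>\kappa\}\le\frac1\kappa+\sum_m\min\Big\{1,\frac C{\kappa^4m^2}\Big\}=O(\kappa^{-2})=o(L).$$

**Loss before stopping.** Put $|u|_*^2=\frac12u^\top H^{-1}u$. Substituting the bids into (A·5) gives
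$$\sqrt{\ell(b)}\le(1+o(1))|u_m|_*+C|\hat b-b^*| .$$
For $m\ge1/\kappa$, the martingale part of (A·9) has expected squared $|\cdot|_*$-norm at most $(c_{\rm pace}+o(1))/m$. The other terms have $L^2$ norm at most $Cr_m+o(1)/\sqrt m$. So
$$\big(\mathbb E[\ell(b)\,\mathbb I\{m>\sigma\}]\big)^{1/2}\le\frac{\sqrt{c_{\rm pace}}+o(1)}{\sqrt m}+Cr_m .$$
By Minkowski's inequality, the sum of the squares is at most $(c_{\rm pace}+o(1))L$. □

## Appendix E: Proof of Lemma 4

We perturb the multiplier $\lambda$ by a martingale. Index the last $n=\lfloor T/2\rfloor$ rounds by $m=n,\dots,1$, and include all past prices in the filtration. Let $b_m$ and $Z_m$ be the bid and cost vectors of round $m$. Let $D_m$ be the vector of binding budgets when $m$ rounds remain, minus $m\bar\beta$. In particular $D_0=\bar B(T+1)\ge0$.

Let $\zeta_m=\bar Z_m^*-\bar\beta$, where $Z_m^*$ is the cost that the bids $b^*$ would incur in round $m$. The $\zeta_m$ are bounded and i.i.d., with mean zero and covariance $\Omega$. Define
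$$\gamma_n=0,\qquad\gamma_{m-1}=\gamma_m+\frac{\chi_m}mH^{-1}\zeta_m,\qquad\chi_m=\mathbb I\Big\{m>L,\ \max_{j\ge m}|\gamma_j|\le\kappa\Big\}.$$
Then $|\gamma_m|=o(1)$, and for $m\ge1$,
$$\mathbb E[\gamma_m^\top H\gamma_m]\le\sum_{j>m}\frac{2c_{\rm pace}}{j^2}\le\frac{2c_{\rm pace}}m .$$
Doob's inequality gives $\Pr\{\chi_m=0\}\le C/(L\kappa^2)=o(1)$ for $m>L$.

Let $\Gamma(b)=\mathbb E[\zeta^\top H^{-1}\bar Z]$, where $Z$ is the cost of the fixed bids $b$ in the same auction as $\zeta$. Thus $\Gamma(b^*)=2c_{\rm pace}$. Since $D_{m-1}=D_m-(\bar Z_m-\bar\beta)$,
$$\mathbb E[\gamma_{m-1}\cdot D_{m-1}-\gamma_m\cdot D_m]=-\mathbb E[\gamma_m\cdot(\bar S(b_m)-\bar\beta)]-\frac{\mathbb E[\chi_m\Gamma(b_m)]}m .$$
Summing over $m$ gives the identity
$$\Lambda_{\rm end}=\sum_m\mathbb E\big[\ell(b_m)+\gamma_m\cdot(\bar S(b_m)-\bar\beta)\big]+\mathbb E[(\bar\lambda+\gamma_0)\cdot D_0]+\sum_m\frac{\mathbb E[\chi_m\Gamma(b_m)]}m .\tag{A·10}$$

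The middle term is nonnegative for large $T$.

For the first term, the definition of $\Psi$ gives $\sum_i\mu_iW_i(b_i)-\lambda'\cdot(S(b)-\beta)\le\Psi(\lambda')$ for all $b$ and $\lambda'\ge0$. Take $\lambda'=\lambda+\gamma$, with $\gamma$ extended by zero. Then
$$\ell(b)+\gamma\cdot(\bar S(b)-\bar\beta)\ge\Psi(\lambda)-\Psi(\lambda+\gamma)=-\big(\tfrac12+o(1)\big)\gamma^\top H\gamma .$$
So the first term of (A·10) is at least $-(c_{\rm pace}+o(1))L$.

For the last term, fix $\epsilon>0$. There is $C_\epsilon$ such that for all $b$,
$$|\Gamma(b)-\Gamma(b^*)|\le C\sum_i\Big|\int_{b_i^*}^{b_i}xf_i(x)\,dx\Big|\le\epsilon+C_\epsilon\ell(b).$$
Indeed, small neighborhoods of the $b_i^*$ contribute at most $\epsilon$, and outside them $x$ is at most a constant times $|p_ix-\mu_i|$. The last term is therefore at least $(2c_{\rm pace}-\epsilon-o(1))L-C_\epsilon\Lambda_{\rm end}/L$.

Altogether, $(1+C_\epsilon/L)\Lambda_{\rm end}\ge(c_{\rm pace}-\epsilon-o(1))L$, and $\epsilon$ is arbitrary. □

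## Appendix F: Proof of Lemma 5

Fix a priced-out category $i$ with $p_ia_i<1$. The other priced-out categories contribute zero to $c_{\rm out}$. For small $\epsilon>0$, replace $\mu_i$ by $\mu_i'=p_ia_i+\epsilon$, and use primes for the modified instance.

We first show that this instance is regular and that $i$ is active in it. We have $\Psi\le\Psi'$ and $\Psi'(\lambda)\le\Psi(\lambda)+\epsilon$. By Proposition 1, any minimizer $\lambda'$ of $\Psi'$ tends to $\lambda$ as $\epsilon\to0$. By continuity and the optimality conditions, the same budgets are binding and slack. The other bids stay near $b^*$, and their contribution alone keeps $H'$ positive definite.

The new bid $\mu_i'/(\lambda'\cdot e_i)$ tends to $a_i$. If it were at most $a_i$, then $\Psi$ and $\Psi'$ would have the same gradient at $\lambda'$. This would force $\lambda'=\lambda$, and the bid would be $a_i+\epsilon/p_i$, a contradiction. So the bid lies inside the price range, and it wins with some probability $2q>0$.

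Let $n=\lceil T/2\rceil$, let $N_i$ count the wins in category $i$ in the first $n$ rounds, and let $F=\{N_i\le qn/4\}$. By strong consistency and Theorem 1, $\Lambda^\pi\le T^{o(1)}$ on both instances.

On the original instance, $\ell_i(b)\ge(p_ia_i-\mu_i)W_i(b)$ for all $b$. So category $i$ loses at least $(p_ia_i-\mu_i)\mathbb E[N_i]$, and Markov's inequality gives $\Pr\{F\}\to1$.

On the modified instance, every round with $W_i(b_i(t))<q$ loses at least a positive constant. The probability of more than $n/2$ such rounds is thus at most $T^{-1+o(1)}$. Otherwise the compensator of $N_i$ is at least $qn/2$, and by Chebyshev's inequality this occurs together with $F$ with probability $O(1/T)$. Hence $\Pr'\{F\}\le T^{-1+o(1)}$.

Fact 4 gives $\mathbb E[N_i]\ge(1-o(1))L/d_{\rm KL}(\mu_i,\mu_i')$. Let $\epsilon\to0$ and sum over $i$. □

## Appendix G: Proof of Lemma 6

**Step 1: finite-dimensional families.** Fix a price law and $k\ge0$. Consider the family with parameter $\theta=(\mu,\theta_1,\dots,\theta_k)$ that uses only the first $k$ terms of Definition 3. Apply the implicit function theorem to $\bar S(b)=\bar\beta$ with $b_i=\mu_i/(\lambda\cdot e_i)$. It shows that the regular parameters form an open set, on which $b^*(\theta)$ is $C^1$ and the active and binding sets are locally constant.

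A direction $h$ consists of changes $h_j$ in the active click rates and a function $\phi_h\in\operatorname{span}(\phi_1,\dots,\phi_k)$. Differentiating the equation gives
$$\partial_hb^*=\mathcal L\big(-\operatorname{Cov}(\bar Z^*,\phi_h),\ (h_j)_j\big).$$

For active $i$, write $(\mathcal Lz)_i=\alpha_0\cdot z_0+\sum_j\alpha_jz_j$. Choose $h_j=\alpha_j\mu_j(1-\mu_j)/W_j^*$. Let $\phi_h$ be, up to an additive constant, the $L^2$ projection of $-\alpha_0\cdot\bar Z^*$ onto $\operatorname{span}(1,\phi_1,\dots,\phi_k)$. Then
$$\partial_hb_i^*=\operatorname{Var}(\phi_h)+\sum_{j\in\mathcal A}\frac{h_j^2W_j^*}{\mu_j(1-\mu_j)}=:v_i^{(k)}.\tag{A·11}$$
Put $c^{(k)}=\frac12\sum_{i\in\mathcal A}p_if_i^*v_i^{(k)}$. By Proposition 2 and the density of the span, $c^{(0)}=c_{\rm ctr}$ and $c^{(k)}\uparrow c_{\rm ctr}+c_{\rm pace}$.

It suffices to prove that
$$\limsup_{T\to\infty}\Lambda_{\rm act}/L\ge c^{(k)}(\theta)\quad\text{for almost every regular }\theta.\tag{A·12}$$
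The case $k=0$ is part 1. For part 2, condition on $(\theta_l)_{l>k}$, apply Fubini's theorem, and let $k\to\infty$.

**Step 2: a prior near a density point.** Suppose that (A·12) fails. Then for some rational $r$ and some $T_0$, the set
$$\mathcal E=\{\theta\text{ regular}:\ c^{(k)}(\theta)>r,\ \ \Lambda_{\rm act}\le rL\text{ for all }T\ge T_0\}$$
has positive measure. Let $\theta^\circ\in\mathcal E$ be a Lebesgue density point. Let $\omega$ be the product of squared-cosine densities on a small cube centered at $\theta^\circ$. This prior vanishes on the boundary and has finite Fisher information. It is bounded by a fixed multiple of the uniform density, so $\omega(\mathcal E^c)\to0$ as the cube shrinks.

Fix a small $\epsilon>0$. Take an active $i$ with $f_i^*>0$ and $v:=v_i^{(k)}>0$ at $\theta^\circ$, and let $h$ be its direction at $\theta^\circ$. Let $\mathsf p_\theta$ be the likelihood of the policy's random seed and the data of the first $t$ rounds, including all prices. Its score along $h$ is a martingale with second moment
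$$t\operatorname{Var}_\theta(\phi_h)+\sum_{j\in\mathcal A}\frac{h_j^2\,\mathbb E_\theta[N_j(t)]}{\mu_j(1-\mu_j)},$$
where $N_j(t)$ counts the wins in category $j$.

For every $\epsilon'>0$ and every bid $b$, we have $W_j(b)\le W_j(b_j^*+\epsilon')+\ell_j(b)/(p_j\epsilon')$. So for $\theta\in\mathcal E$ and $L^2\le t<\lceil T/2\rceil$,
$$\mathbb E_\theta[N_j(t)]/t\le W_j(b_j^*+\epsilon')+\frac r{p_j\epsilon'L}.$$
Outside $\mathcal E$ we use $N_j(t)\le t$.

Now compare with (A·11). Choose $\epsilon'$ small, then the cube small, and then $T$ large. For all such $i$ and $t$ we obtain
$$\omega(\mathcal E^c)\le\epsilon^2,\qquad\partial_hb_i^*\ge(1-\epsilon)v\ \text{ on the cube},\qquad\mathbb E\big[(\partial_h\ln(\omega\,\mathsf p_\theta))^2\big]\le(1+\epsilon)vt .\tag{A·13}$$
From here on, expectations also average over $\theta\sim\omega$.

**Step 3: a truncated van Trees inequality.** Put $\Delta=\sqrt t\,(b_i(t+1)-b_i^*(\theta))$ and $q=\sqrt{v/\epsilon}$. Let $\psi$ be $\Delta$ clipped to $[-q,q]$. Integration by parts in $\theta$, for fixed data, gives
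$$\mathbb E[\psi\,\partial_h\ln(\omega\,\mathsf p_\theta)]=\sqrt t\;\mathbb E[\mathbb I\{|\Delta|<q\}\,\partial_hb_i^*].$$
If $\mathbb E[\psi^2]\le v$, then $\Pr\{|\Delta|<q\}\ge1-\epsilon$. The Cauchy–Schwarz inequality and (A·13) then give $\mathbb E[\psi^2]\ge v(1-\epsilon)^4/(1+\epsilon)$. In either case, $\mathbb E[\psi^2]\ge(1-5\epsilon)v$. Since $\psi^2\le v/\epsilon$,
$$\mathbb E[\psi^2\,\mathbb I\{\theta\in\mathcal E\}]\ge(1-6\epsilon)v .$$

The loss $\ell_i$ is monotone on each side of $b_i^*$, and $q/\sqrt t\le q/L\to0$. For a small cube and large $T$, therefore,
$$\ell_i(b_i(t+1))\ge(1-\epsilon)\,\frac{p_if_i^*}2\cdot\frac{\psi^2}t,$$
where $p_if_i^*$ is evaluated at $\theta^\circ$. Summing over $i$ and over $L^2\le t<\lceil T/2\rceil$ gives, for large $T$,
$$rL\ge\int_{\mathcal E}\Lambda_{\rm act}\,\omega(\theta)\,d\theta\ge(1-8\epsilon)\,c^{(k)}(\theta^\circ)L .$$
For small $\epsilon$ this contradicts $c^{(k)}(\theta^\circ)>r$. □

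## Appendix H: Proof of Theorem 5

Let the given instance have active set $\mathcal A^\circ$ and active optimal bids $b^\circ$. Modify Learn as follows. If $\tilde{\mathcal A}=\mathcal A^\circ$ and the unprojected bid vector after $s$ rounds is within $s^{-1/3}$ of $b^\circ$, replace it by $b^\circ$ before projecting.

Consider any regular instance and a good pilot. If $\mathcal A\ne\mathcal A^\circ$, nothing changes.

Suppose that $\mathcal A=\mathcal A^\circ$ and $b^*\ne b^\circ$. For $s$ larger than a constant, a replacement requires $|z(s)|\ge c_0$. So (A·6) still holds for these $s$, with a larger $C$. The earlier rounds lose $O(1)$ and do not affect the bound $D=O(1)$. Lemma 2 therefore remains valid.

Suppose that $\mathcal A=\mathcal A^\circ$ and $b^*=b^\circ$. A replacement then removes the error, so (A·6) and (5) still hold. Moreover, $b(s+1)=b^*$ unless $|z(s)|\ge c_0s^{-1/3}$. Hence
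$$\mathbb E[\ell(b(s+1))]\le Cs^{2/3}\,\mathbb E[|z(s)|^4]=O(s^{-4/3}),$$
and Learn loses $O(1)$ in total.

The proofs of Theorems 2 and 3 now give regret at most $(c+o(1))L$ on every regular instance, and at most $(c_{\rm out}+o(1))L$ on the given one. The policy is thus strongly consistent, and part 1 of Theorem 4 gives the matching lower bound. □
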